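# MINIMAX PREDICTION OF A SAMPLE DISTRIBUTION FUNCTION WITHOUT PRIOR DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**1.** Let $X=(X_1,\dots,X_m)$ and $Y=(Y_1,\dots,Y_n)$, where $m,n\geqslant 1$, be independent random samples from an unknown distribution function $F$ on the real line. The sample $X$ is observed, and the sample distribution function of $Y$ is to be predicted. Trybuła [6] found a minimax predictor when the loss is the squared error integrated with respect to a finite measure. This note gives a short proof of his theorem. The proof uses no prior distribution and no information inequality, and it treats all $m$ and $n$ at once. For each competing predictor, an unfavourable $F$ is read off from the signs of one polynomial.

**2.** Put $\delta_x(t)=1$ for $x\leqslant t$ and $\delta_x(t)=0$ for $x>t$, and write

$$\hat F(t)=\frac1n\sum_{i=1}^n\delta_{Y_i}(t).$$

A *predictor* is any real Borel function $\Phi(t)=\Phi(t,X)$ of $t$ and $X$. Given a non-zero finite Borel measure $W$ on $\mathbb R$, the *risk* of $\Phi$ is

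$$R(F,\Phi)=\mathrm E_F\int_{\mathbb R}\big(\Phi(t)-\hat F(t)\big)^2\,dW(t).$$

A predictor is *minimax* if it minimizes $\sup_F R(F,\Phi)$, the supremum being taken over all distribution functions on $\mathbb R$.

**3.** Trybuła's predictor is

$$\Phi_0(t)=a+b\sum_{i=1}^m\delta_{X_i}(t),$$

where

$$a=\frac{1+nc}{2n(1+c)},\qquad b=\frac{n-1}{mn(1+c)},\qquad c=\sqrt{\frac1m+\frac1n-\frac1{mn}}.\tag{1}$$

We shall need only the following properties of these constants:

$$a,b\geqslant0,\qquad 2a+mb=1,\qquad mb^2+\frac1n=4a^2.\tag{2}$$

The first two are immediate, and the third follows from

$$(1+nc)^2-n(1+c)^2=(n-1)(nc^2-1)=\frac{(n-1)^2}{m}.$$

The constants are those of [6, formula (10)], written without a distinction of cases. Indeed, $1-c^2=(m-1)(n-1)/(mn)$, so $b=(1-c)/(m-1)$ for $m>1$ and $b=(n-1)/(2n)$ for $m=1$, while $a=(1-mb)/2$ in both cases.

THEOREM 1. *For every $F$ and every $t$,*

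$$\mathrm E_F\big(\Phi_0(t)-\hat F(t)\big)^2=a^2.$$

Proof. Let $p=F(t)$. By (2), the difference $\Phi_0(t)-\hat F(t)$ has mean $a+mbp-p=a(1-2p)$ and variance $(mb^2+1/n)\,p(1-p)=4a^2p(1-p)$. The squared mean and the variance add up to $a^2$. ∎

**4.** Let $Z=(Z_1,\dots,Z_m)$ consist of independent zero-one variables with mean $p$. Denote the corresponding expectation by $\mathrm E_p$, and put $S=Z_1+\dots+Z_m$.

LEMMA. *For every function $h\colon\{0,1\}^m\to\mathbb R$ there is a $p\in[0,1]$ such that*

$$D(p):=\mathrm E_p\big[(a+bS-p)\,h(Z)\big]\geqslant0.$$

Proof. Consider the polynomial

$$g(p)=\mathrm E_p\,h(Z)=\sum_z h(z)\,p^{\sum z_i}(1-p)^{m-\sum z_i}.$$

Differentiating term by term gives $p(1-p)g'(p)=\mathrm E_p[(S-mp)h(Z)]$. By (2) we have $a+bS-p=b(S-mp)+a(1-2p)$, and hence

$$D(p)=b\,p(1-p)\,g'(p)+a(1-2p)\,g(p).\tag{3}$$

If $g(0)\geqslant0$, take $p=0$. If $g(1)\leqslant0$, take $p=1$. Otherwise $g(0)<0<g(1)$, and we take the first zero of $g$ in $(0,1)$, at which $g'(p)\geqslant0$. In each case both terms in (3) are non-negative. ∎

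**5.** We can now prove the main theorem of [6] (Theorem 3 there).

THEOREM 2. *Let $m,n\geqslant1$, and let $W$ be a non-zero finite Borel measure on $\mathbb R$. Then the predictor $\Phi_0$ with the constants* (1) *is minimax, and the minimax risk equals $a^2W(\mathbb R)$.*

Proof. By Theorem 1, $R(F,\Phi_0)=a^2W(\mathbb R)$ for every $F$. It remains to show that $\sup_F R(F,\Phi)\geqslant a^2W(\mathbb R)$ for every predictor $\Phi$, and we may assume that this supremum is finite.

Fix $k>0$, put $I=[-k,k)$, and let $F_p$ have mass $p$ at $-k$ and mass $1-p$ at $k$. Under $F_p$, the variables $Z_i=\delta_{X_i}(0)$ are as in Section 4 and determine $X$. For all $t\in I$ we have $\Phi_0(t)=a+bS$ and $\hat F(t)=\hat F(0)$. Define

$$h(Z)=\int_I\big(\Phi(t)-\Phi_0(t)\big)\,dW(t).$$

The function $h$ does not depend on $p$, and it is finite because $R(F_{1/2},\Phi)$ and $W$ are finite. Integrate the inequality

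$$(\Phi-\hat F)^2\geqslant(\Phi_0-\hat F)^2+2(\Phi_0-\hat F)(\Phi-\Phi_0)$$

over $I$ and take expectations. Since $\hat F(0)$ has mean $p$ and is independent of $Z$, Theorem 1 gives

$$R(F_p,\Phi)\geqslant a^2W(I)+2\,\mathrm E_p\big[(a+bS-p)\,h(Z)\big].$$

By the Lemma, the last term is non-negative for some $p$. Thus $\sup_F R(F,\Phi)\geqslant a^2W([-k,k))$, and letting $k\to\infty$ completes the proof. ∎

**6.** When $W$ is a point mass, Theorem 2 is the binomial prediction result of Hodges and Lehmann [1]. If $\hat F$ is replaced by $F$, and $1/n$ by $0$ in (2), the same proof applies with $a=1/(2\sqrt m+2)$ and $b=1/(m+\sqrt m)$. It then gives Phadia's minimax estimator of $F$ under integrated squared error [4].

The predictor $\Phi_0$ and Theorem 1 are due to Trybuła [6]. The two-point distributions $F_p$ come from [4] and [6]. Reductions of distribution function problems to binomial ones were developed further by Yu [8] and by Jokiel-Rokita and Magiera [3]. Wilczyński [7] studied the related problem of predicting a vector of sums over the second sample.

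The new part of the proof is the lower bound. In [6], the parameter $p$ is given a beta prior, the Bayes risk is computed with the help of a theorem from [4], and its limit is matched with the constant risk. A second prior is needed for $n=1$. That argument can be shortened by observing that, for $b>0$, the statistic $a+bS$ is the posterior mean under the beta prior with both parameters equal to $a/b$. One still has to find the prior, compute the posterior and treat $b=0$ separately. In our notation, the Bayes argument shows that a certain average of $D$ vanishes. All that the theorem requires is one point at which $D\geqslant0$, and (3) exhibits such a point directly.

The closest earlier idea is the method of Hodges and Lehmann [2], who replace the prior by the Cramér–Rao inequality and then study a quadratic differential inequality for the bias. The formula for $g'$ in Section 4 is the classical covariance identity behind the Cramér–Rao inequality. Here only that identity is used. Because $\Phi$ is compared directly with $\Phi_0$, the expression (3) is linear in $g$, and there is no differential inequality to solve. A different elementary argument without priors, by direct optimization, was given by Sheen and Mei [5] for estimation from a single Bernoulli observation.

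## SUMMARY

Two independent samples, of sizes $m,n\geqslant1$, are drawn from an arbitrary unknown distribution on the line. The sample distribution function of the second is predicted from the first, under squared error integrated with respect to a non-zero finite measure. A short, self-contained proof is given of Trybuła's theorem that the predictor $a+b\sum_{i=1}^m\delta_{X_i}(t)$, with the constants (1), is minimax. Instead of computing Bayes risks, the proof tests each competing predictor against two-point distributions whose weight is $0$, $1$, or the first zero of a polynomial.
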